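\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\def\D{\Delta}
\def\la{\lambda}
\def\e{\varepsilon}

\title{A Short Proof of the First-Order Perturbation Theorems\\ for the Trust-Region Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a trust-region subproblem (TRS) in the \emph{easy case}, Feng and Wu gave a radius within which perturbations preserve the easy case, and determined the first-order behavior of the solution and the Lagrange multiplier. We reprove these theorems in full from the optimality conditions alone. First, one residual estimate yields a radius at least as large as theirs. Second, one inner product yields an exact formula for the perturbed multiplier. The derivatives, and the criterion for their existence when strict complementarity fails, are read off from this formula with an $\mathcal O(\e^2)$ remainder. No implicit function theorem is used, and no perturbation theory for nonsymmetric eigenvalues, invariant subspaces or pseudoinverses.
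\end{abstract}

\section{Introduction}
This paper concerns the sensitivity of the trust-region subproblem (TRS)
\begin{equation}\label{trs}
\min_{\|x\|\le\D}\Big\{f(x)=\tfrac12x^TAx+x^Tg\Big\},
\end{equation}
with $A=A^T\in\mathbb R^{n\times n}$, $0\ne g\in\mathbb R^n$ and $\D>0$. A trust-region method meets such a problem at every iteration \cite{CGT}. Its minimizers have a classical description, which is the only result we use beyond elementary analysis and linear algebra.

\begin{theorem}[\cite{CGT,MS}]\label{kkt}
A vector $x_*$ with $\|x_*\|\le\D$ is a global minimizer of \eqref{trs} if and only if, for some $\la_*\ge0$,
\begin{equation}\label{opt}
(A+\la_*I)x_*=-g,\qquad \la_*(\D-\|x_*\|)=0,\qquad A+\la_*I\succeq0.
\end{equation}
This holds for $g=0$ as well.
\end{theorem}

Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $A$, and put $A_*=A+\la_*I$. As in \cite{FW}, the TRS is in the \emph{easy case} if $A_*\succ0$, and in the \emph{hard case} if $\la_*=-\alpha_n$. For $E=E^T\in\mathbb R^{n\times n}$, $e\in\mathbb R^n$ and $\e\in\mathbb R$, set $A(\e)=A+\e E$ and $g(\e)=g+\e e$. The perturbed TRS is
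\begin{equation}\label{ptrs}
\min_{\|x\|\le\D}\Big\{f_\e(x)=\tfrac12x^TA(\e)x+x^Tg(\e)\Big\}.
\end{equation}
We write $x_*(\e)$ for any of its global minimizers and $\la_*(\e)$ for an associated multiplier. By \eqref{opt}, the unperturbed pair falls under one of
\begin{center}
(I) $\la_*>0$,\qquad (II) $\la_*=0$, $\|x_*\|=\D$,\qquad (III) $\la_*=0$, $\|x_*\|<\D$.
\end{center}

Feng and Wu \cite{FW} analyzed \eqref{ptrs} when \eqref{trs} is in the easy case. Their central result \cite[Theorems 3.4 and 3.7]{FW} gives the derivatives of $\la_*(\e)$ and $x_*(\e)$ at $0$ in Case (I). Its proof treats the multiplier as an eigenvalue of a nonsymmetric $2n\times2n$ matrix and tracks it with Gershgorin discs. Case (II) is settled by a further Taylor analysis of the secular equation \cite[Theorem 3.10]{FW}. Their radius for the easy case \cite[Theorem 2.3]{FW} rests on perturbation bounds for pseudoinverses and invariant subspaces.

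The shortest earlier route to the derivatives that we know is the classical one of Fiacco \cite{Fi}. One checks that the Jacobian of the optimality equations (or of the secular equation) is nonsingular, obtains a branch of solutions from the implicit function theorem, identifies the branch with the global minimizer, and differentiates. This also gives smoothness near $0$. It applies directly only under strict complementarity, so Case (II) needs an additional argument, supplied for general programs by Robinson \cite{Ro} and Jittorntrum \cite{Ji}. For stability and generalized derivatives of the set of all stationary points of the TRS, see Lee, Tam and Yen \cite{LTY} and Wang and Hu \cite{WH}.

Our contribution is a simpler proof of all four theorems of \cite{FW} just cited. First, a perturbed problem in the hard case supplies a feasible vector that nearly solves $(A-\alpha_nI)x=-g$, and the radius follows by bounding the residual. Second, a perturbed minimizer always exists, so there is no branch to construct or identify. We subtract the two stationarity equations and take the inner product with $A_*^{-1}(x_*+x_*(\e))$. This produces the slack of the constraint exactly, and complementarity then determines the multiplier in Cases (I) and (II) at once. Nothing is differentiated, and the only equation solved is a scalar linear one.

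Section 2 treats the persistence of the easy case. Section 3, which does not depend on Section 2, proves the first-order theorems. Section 4 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $(\cdot)^\dagger$ is the Moore--Penrose inverse. The symbol $\mathcal O(\cdot)$ refers to $\e\to0$, with constants depending only on $A,g,\D,E,e$.

\section{When a Perturbation Preserves the Easy Case}
Let $s$ be the multiplicity of $\alpha_n$, and let the columns of $U_2$ be an orthonormal basis of its eigenspace $\mathcal U_2$. Put
\[
B=A-\alpha_nI,\qquad \gamma=\alpha_{n-s}-\alpha_n,\qquad b=\|B^\dagger g\|,\qquad c=\|U_2^Tg\|.
\]
In \cite{FW}, $c$ is written as $\|U_2U_2^Tg\|$ or $\|g\|\cos\angle(g,\mathcal U_2)$. As there, we take $s<n$, so that $\gamma$ is defined and $\|B^\dagger\|=1/\gamma$. If $s=n$, the next theorem and its proof hold with $\rho=c$.

\begin{theorem}\label{easy}
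The TRS \eqref{ptrs} is in the easy case if
\begin{equation}\label{radius}
2\D\|\e E\|+\|\e e\|<\rho:=\max\{c,\ \gamma(b-\D)\}.
\end{equation}
It is also in the easy case if $\|\e E\|<\alpha_n$.
\end{theorem}

\begin{proof}
The smallest eigenvalue $\widetilde\alpha_n=\min_{\|z\|=1}z^TA(\e)z$ of $A(\e)$ satisfies $|\widetilde\alpha_n-\alpha_n|\le\|\e E\|$. Hence $\|\e E\|<\alpha_n$ implies $A(\e)\succ0$, which gives the last assertion.

Suppose that \eqref{ptrs} is in the hard case. Then $(A(\e)-\widetilde\alpha_nI)x=-g(\e)$ for some $x$ with $\|x\|\le\D$. Therefore the residual
\[
w:=g+Bx=(\widetilde\alpha_n-\alpha_n)x-\e Ex-\e e
\]
satisfies $\|w\|\le2\D\|\e E\|+\|\e e\|$. Since $U_2^TB=0$ and $B^\dagger B$ is an orthogonal projector,
\[
c=\|U_2^Tw\|\le\|w\|,\qquad b=\|B^\dagger w-B^\dagger Bx\|\le\|w\|/\gamma+\D .
\]
Thus $\rho\le\|w\|$, and \eqref{radius} fails.
\end{proof}

\begin{corollary}[{\cite[Theorem 2.3]{FW}}]
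Let \eqref{trs} be in the easy case, and put
\[
\eta_1=\frac12\min\Big\{\frac{\gamma(b-\D)}{\frac32b+1+c/\gamma},\ \gamma\Big\},\qquad
\eta_2=\frac12\min\Big\{\frac{c\gamma}{4\|g\|+\gamma},\ \frac{c}{2\D},\ \gamma\Big\}.
\]
Then \eqref{ptrs} is in the easy case if $\max\{\|\e E\|,\|\e e\|\}<\max\{\eta_1,\eta_2\}$, and also if $A\succ0$ and $\|\e E\|<\alpha_n$.
\end{corollary}

\begin{proof}
By Theorem \ref{easy}, it suffices to show that $(2\D+1)\eta_i\le\rho$ for $i=1,2$. If $b\le\D$, then $\eta_1\le0\le\rho$. If $b>\D$, then
$(2\D+1)\eta_1\le(3b+2)\eta_1\le\gamma(b-\D)$.
Finally, adding $2\D\eta_2\le c/2$ and $\eta_2\le c/2$ gives $(2\D+1)\eta_2\le c$.
\end{proof}

\begin{example}
Neither coefficient on the left of \eqref{radius} can be lowered. Take $A=\operatorname{diag}(1,0)$ and $g=(\D+1,0)^T$. This is an easy case with $\la_*=1/\D$ and $\rho=1$. For any $t,u\ge0$ with $2\D t+u=1$, let $\e E=\operatorname{diag}(t,-t)$ and $\e e=(-u,0)^T$, so that the two sides of \eqref{radius} are equal. By Theorem \ref{kkt}, $(-\D,0)^T$ solves \eqref{ptrs} with multiplier $t=-\widetilde\alpha_n$. The perturbed problem is thus in the hard case.
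\end{example}

\section{First-Order Behavior of the Multiplier $\la_*$ and the Solution $x_*$}
In this section \eqref{trs} is in the easy case. Since $g\ne0$, we have $x_*\neq0$ and may define
\begin{equation}\label{tau}
r=Ex_*+e,\qquad \tau=-\frac{x_*^TA_*^{-1}r}{x_*^TA_*^{-1}x_*}.
\end{equation}
We begin with a rough bound, whose proof is standard. It combines the identity behind the sufficiency part of Theorem \ref{kkt} \cite{MS} with the usual passage from quadratic growth to stability; cf.\ \cite[Proposition 4.32]{BS}.

\begin{lemma}\label{lip}
For every $\e$,
\[
\|x_*(\e)-x_*\|\le\frac{2(\D\|E\|+\|e\|)}{\alpha_n+\la_*}\,|\e|.
\]
In particular, taking $\e=0$, the minimizer is unique in the easy case.
\end{lemma}

\begin{proof}
Write $x=x_*(\e)$ and $d=x_*-x$. From $g=-A_*x_*$ and $\la_*\|x_*\|^2=\la_*\D^2$ we get
\[
f(x)-f(x_*)=\tfrac12d^TA_*d+\tfrac12\la_*(\D^2-\|x\|^2)\ge\tfrac12(\alpha_n+\la_*)\|d\|^2 .
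\]
On the other hand, $f_\e(x)\le f_\e(x_*)$ says that
\[
f(x)-f(x_*)\le\e\,d^T\big(\tfrac12E(x_*+x)+e\big)\le|\e|\,(\D\|E\|+\|e\|)\,\|d\|.\qedhere
\]
\end{proof}

The next theorem is the main step. It covers all three cases.

\begin{theorem}\label{main}
If $\|x_*\|<\D$, then $\la_*(\e)=\la_*=0$ for small $|\e|$. If $\|x_*\|=\D$, then
\begin{equation}\label{explam}
\la_*(\e)=\max\{0,\ \la_*+\tau\e\}+\mathcal O(\e^2).
\end{equation}
In either case,
\begin{equation}\label{expx}
x_*(\e)=x_*-A_*^{-1}\big[(\la_*(\e)-\la_*)x_*+\e r\big]+\mathcal O(\e^2).
\end{equation}
\end{theorem}

\begin{proof}
Write $x=x_*(\e)$ and $\la=\la_*(\e)$. By Lemma \ref{lip}, $x=x_*+\mathcal O(\e)$. Subtracting $(A(\e)+\la I)x=-g(\e)$ from $A_*x_*=-g$ gives
\begin{equation}\label{diff}
A_*(x_*-x)=(\la-\la_*)x+\e(Ex+e).
\end{equation}
If $\|x_*\|<\D$, then $\|x\|<\D$ for small $|\e|$, and so $\la=\la_*=0$.

Let $\|x_*\|=\D$, and put $v=A_*^{-1}(x_*+x)=2A_*^{-1}x_*+\mathcal O(\e)$. For small $|\e|$,
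\[
v^Tx>0\qquad\text{and}\qquad \tau_\e:=-\frac{v^T(Ex+e)}{v^Tx}=\tau+\mathcal O(\e).
\]
Multiply \eqref{diff} by $v^T$. The left side becomes $(x_*+x)^T(x_*-x)$, and hence
\[
\D^2-\|x\|^2=(v^Tx)\,(\la-\la_*-\tau_\e\e).
\]
Here the left side is nonnegative, and it vanishes if $\la>0$. So $\la\ge\la_*+\tau_\e\e$, with equality if $\la>0$. As $\la\ge0$, this means that
\begin{equation}\label{exact}
\la=\max\{0,\ \la_*+\tau_\e\e\}.
\end{equation}
Since $t\mapsto\max\{0,t\}$ is $1$-Lipschitz, \eqref{explam} follows.

In either case $\la-\la_*=\mathcal O(\e)$. Replacing $x$ by $x_*$ on the right of \eqref{diff} therefore changes that side by $\mathcal O(\e^2)$, which proves \eqref{expx}.
\end{proof}

\begin{remark}
A relative of \eqref{diff} appears in \cite[Lemma 3.6]{FW}, where it yields the derivative of the solution once that of the multiplier is known. Proving a Lipschitz bound first and then using complementarity is also a familiar plan in sensitivity analysis \cite{BS,Ji}. The saving here comes from the choice of $v$, which makes \eqref{exact} an identity and removes any need to know whether the perturbed constraint is active.
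\end{remark}

By Theorem \ref{main}, $A(\e)+\la_*(\e)I\to A_*\succ0$. For small $|\e|$, the TRS \eqref{ptrs} is thus in the easy case with $g(\e)\ne0$, so its minimizer and multiplier are unique. In Case (III) the theorem gives $\la_*'(0)=0$ and $x_*'(0)=-A^{-1}r$. We now read off the other two cases.

\subsection{The case $\la_*>0$}
Here the maximum in \eqref{explam} equals $\la_*+\tau\e$ for small $|\e|$, so both derivatives are already known. Feng and Wu express them through an eigenvector of $M=M(0)$, where
\[
M(\e)=\begin{pmatrix}-A(\e)&g(\e)g(\e)^T/\D^2\\ I&-A(\e)\end{pmatrix}.
\]
The following known fact \cite{AINT,GGM} serves only to translate our formulas into theirs. We include a proof for completeness.

\begin{lemma}\label{eig}
If $A_*\succ0$ and $\|x_*\|=\D$, then $\la_*$ is an eigenvalue of $M$, and every other eigenvalue has smaller real part. The eigenspace of $\la_*$ is spanned by $\begin{pmatrix}x_*\\ A_*^{-1}x_*\end{pmatrix}$.
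\end{lemma}

\begin{proof}
Let $\operatorname{Re}z\ge\la_*$, so that $R=(A+zI)^{-1}$ exists. For $y=(y_1^T,y_2^T)^T$, the equation $My=zy$ is equivalent to
\[
y_1=\theta Rg,\qquad y_2=\theta R^2g,\qquad \theta=g^Ty_2/\D^2 .
\]
It has a nonzero solution exactly when $g^TR^2g=\D^2$. For $z=\la_*$ this holds because $Rg=-x_*$, and the eigenvectors are as stated. For $z\ne\la_*$ we have $|\alpha_i+z|>\alpha_i+\la_*>0$ for all $i$. With orthonormal eigenvectors $u_i$ of $A$, it follows that
\[
|g^TR^2g|\le\sum_i\frac{(u_i^Tg)^2}{|\alpha_i+z|^2}<\sum_i\frac{(u_i^Tg)^2}{(\alpha_i+\la_*)^2}=\D^2.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorems 3.4 and 3.7]{FW}}]\label{caseI}
Let \eqref{trs} be in the easy case with $\la_*>0$, and let $y=(y_1^T,y_2^T)^T$, with $y_1,y_2\in\mathbb R^n$, be a unit eigenvector of $M$ for $\la_*$.
\begin{itemize}
\item[\rm(i)] For small $|\e|$, $\la_*(\e)$ is positive and is the rightmost eigenvalue of $M(\e)$, and $\|x_*(\e)\|=\|x_*\|=\D$. As $\e\to0$, $\la_*(\e)\to\la_*$ and $x_*(\e)\to x_*$.
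\item[\rm(ii)] Both $\la_*(\e)$ and $x_*(\e)$ are differentiable at $0$, with
\begin{align*}
\la_*'(0)&=\frac{\operatorname{sign}(g^Ty_2)\|y_1\|}{\D\,y_1^Ty_2}\;y_2^T(Ex_*+e),\\
x_*'(0)&=\Big(-A_*^{-1}+\frac{y_2y_2^T}{y_1^Ty_2}\Big)(Ex_*+e).
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Complementarity gives $\|x_*\|=\D$, so Theorem \ref{main} reads
\begin{equation}\label{smooth}
\la_*(\e)=\la_*+\tau\e+\mathcal O(\e^2),\qquad
x_*(\e)=x_*-\e A_*^{-1}(r+\tau x_*)+\mathcal O(\e^2).
\end{equation}
For small $|\e|$ we get $\la_*(\e)>0$, whence $\|x_*(\e)\|=\D$. Lemma \ref{eig}, applied to \eqref{ptrs}, completes (i).

By the same lemma, $y_1=\beta x_*$ and $y_2=\beta A_*^{-1}x_*$ for some real $\beta\ne0$. Hence $g^Ty_2=-\beta\D^2$, and
\[
\operatorname{sign}(g^Ty_2)\|y_1\|/\D=-\beta,\qquad y_1^Ty_2=\beta^2x_*^TA_*^{-1}x_* .
\]
The right-hand sides in (ii) are therefore $\tau$ and $-A_*^{-1}(r+\tau x_*)$, as required by \eqref{smooth}.
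\end{proof}

\begin{remark}
The condition numbers introduced in \cite{FW} are
\[
s(\la_*)=\frac{\|A_*^{-1}x_*\|}{x_*^TA_*^{-1}x_*}\max\{1,\D\},\qquad
s(x_*)=\|A_*\|\,\Big\|A_*^{-1}-\frac{A_*^{-1}x_*x_*^TA_*^{-1}}{x_*^TA_*^{-1}x_*}\Big\|.
\]
Since $\|r\|\le\D\|E\|+\|e\|$ and $\|g\|\le\|A_*\|\D$, the expansions \eqref{smooth} give the associated bounds, including their second-order remainders:
\begin{align*}
|\la_*(\e)-\la_*|&\le s(\la_*)(\|E\|+\|e\|)\,|\e|+\mathcal O(\e^2),\\
\frac{\|x_*(\e)-x_*\|}{\D}&\le s(x_*)\Big(\frac{\|E\|}{\|A_*\|}+\frac{\|e\|}{\|g\|}\Big)|\e|+\mathcal O(\e^2).
\end{align*}
\end{remark}

\subsection{The case $\la_*=0$ with $\|x_*\|=\D$}
Now the two entries of the maximum in \eqref{explam} meet at $\e=0$, and differentiability can fail.

\begin{theorem}[{\cite[Theorem 3.10]{FW}}]
Let \eqref{trs} be in the easy case with $\la_*=0$ and $\|x_*\|=\D$.
\begin{itemize}
\item[\rm(i)] Both $\la_*(\e)$ and $x_*(\e)$ are continuous at $0$.
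\item[\rm(ii)] If $x_*^TA^{-1}(Ex_*+e)\ne0$, neither is differentiable at $0$.
\item[\rm(iii)] If $x_*^TA^{-1}(Ex_*+e)=0$, both are differentiable at $0$, with $\la_*'(0)=0$ and $x_*'(0)=-A^{-1}(Ex_*+e)$.
\end{itemize}
\end{theorem}

\begin{proof}
Here $A_*=A$, and Theorem \ref{main} reads
\begin{equation}\label{kink}
\begin{aligned}
\la_*(\e)&=\max\{0,\tau\e\}+\mathcal O(\e^2),\\
x_*(\e)&=x_*-\e A^{-1}r-\max\{0,\tau\e\}\,A^{-1}x_*+\mathcal O(\e^2).
\end{aligned}
\end{equation}
The function $\e\mapsto\max\{0,\tau\e\}$ is continuous. It is differentiable at $0$ exactly when $\tau=0$, that is, when $x_*^TA^{-1}r=0$, and then it vanishes identically. Since $A^{-1}x_*\ne0$, all three assertions follow.
\end{proof}

\begin{example}
Take the data of \cite[Section 3.2]{FW}: $A=\operatorname{diag}(2,1)$, $g=(1,1)^T$, $\D=\sqrt5/2$, $E=\operatorname{diag}(1,0)$ and $e=(0,-1)^T$. Then $\la_*=0$ and $r=x_*=-(\frac12,1)^T$, so $\tau=-1$. By \eqref{kink},
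\[
\la_*(\e)=\max\{0,-\e\}+\mathcal O(\e^2),\qquad
x_*(\e)=x_*+\max\{0,\e\}\,(\tfrac14,1)^T+\mathcal O(\e^2).
\]
This agrees with the exact pair $(\la_*(\e),x_*(\e))$ given by Theorem \ref{kkt}, which is $(-\e,x_*)$ for $\e\le0$ and $\big(0,-(\frac1{2+\e},1-\e)^T\big)$ for $0<\e<1$.
\end{example}

\section{Conclusion}
The main theorems of \cite{FW} follow from two short computations with the optimality conditions. The residual estimate of Theorem \ref{easy} shows that the easy case persists, with coefficients that cannot be lowered. The identity \eqref{exact} gives the first-order behavior of the multiplier, and hence of the solution, with or without strict complementarity. The argument needs $A_*\succ0$, so, like \cite{FW}, it does not provide expansions around a problem in the hard case.

\end{document}
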